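# From Almost Sure Fast Polarization to an Area Law for Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost sure form of fast polarization yields a polar code in which every sufficiently long aligned window can be decoded on its own. We ask how reliable the windows of any code with this property can be. Fix a nontrivial binary-input symmetric channel with finite output alphabet, and a positive rate $R$ below capacity. Prescribed error exponents at the lengths $\ell^m$ can be attained together, for all large $m$, if and only if they are summable. At and above the cutoff rate we find the largest possible sum, in the limit of a long shortest window. It is $\ell/(\ell-1)$ times $\int_0^\infty (E_0(\rho)-\rho R)^+\,d\rho/\rho$, where $E_0$ is Gallager's function. At the same rates we find the whole exponent region for finitely many widely separated lengths.

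## I. Introduction

The error probability of Arıkan's polar codes [1] is governed by fast polarization. This property was established by Arıkan and Telatar [2] and extended to larger kernels in [3], [4]. Tal [5, Lemma 2] strengthened it from a statement about one level of the recursion to a statement about all levels at once. We quote his result for channels.

Throughout, $W$ is a binary-input memoryless symmetric channel with finite output alphabet and capacity $0<C<1$. Logarithms are to base 2.

**Lemma 1 (Tal).** *Fix a polarizing binary $\ell\times\ell$ kernel with exponent $E$. Let $Z_m$ be the Bhattacharyya parameter of the channel obtained from $W$ by $m$ uniformly random polarization steps. For $0<\beta<E$,*
$$\lim_{m_0\to\infty}\Pr\big[Z_m\le 2^{-\ell^{\beta m}}\text{ for all }m\ge m_0\big]=C. \tag{1}$$

The words "for all $m\ge m_0$" have a meaning for codes. Index the synthesized channels of level $m$ by words $b\in\{1,\dots,\ell\}^m$. For $m\ge m_0$, let $\mathcal C_m$ be the polar code that carries information on $b$ when the bound in (1) holds at every prefix of $b$ of length at least $m_0$. The other inputs are frozen to zero. The rates of these codes decrease to the probability in (1).

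A polar transform of length $\ell^{m+1}$ consists of $\ell$ transforms of length $\ell^m$. Their inputs with index $b$ are obtained by applying the kernel to the inputs with indices $b1,\dots,b\ell$. If $b$ is frozen, then so are these $\ell$ indices. Hence every codeword of $\mathcal C_{m+1}$ is a concatenation of codewords of $\mathcal C_m$.

A reader of a long stored codeword can therefore decode any aligned window of length $\ell^m\ge\ell^{m_0}$ by itself, with error probability at most $\ell^m2^{-\ell^{\beta m}}$. The reliability is chosen after the data was written, by choosing how much to read. We ask how far this can be improved, by any construction. In particular, a single code can have exponentially small error probability. Can all the windows have it together?

Call a finite or infinite sequence of binary codes $\mathcal C_1,\mathcal C_2,\dots$ a *tower* if their lengths $L_j$ have integer ratios $\ell_j\triangleq L_j/L_{j-1}\ge2$, and $\mathcal C_j\subseteq\mathcal C_{j-1}^{\ell_j}$ for $j\ge2$. The codes need not be linear. Their rates $R_j$ are nonincreasing, and the *rate* of the tower is $\inf_jR_j$. Let $P_j$ be the average error probability of $\mathcal C_j$ over $W$ under maximum-likelihood decoding, and let
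$$e_j\triangleq\frac1{L_j}\log\frac1{P_j}.$$
If the lengths are $\ell^m$ for all $m\ge m_0$, we index the levels by $m$ and speak of an *$(\ell,m_0)$-tower*.

The answer involves Gallager's function
$$E_0(\rho)\triangleq-\log\sum_y\alpha_\rho(y)^{1+\rho},\qquad \alpha_\rho(y)\triangleq\frac12\sum_{x\in\{0,1\}}W(y|x)^{1/(1+\rho)},$$
and the cutoff rate $R_{\rm cut}\triangleq E_0(1)$. For $R_{\rm cut}\le R<C$, the best exponent of a single code is $E_{\rm sp}(R)\triangleq\max_{\rho\ge0}(E_0(\rho)-\rho R)$ [6, Ch. 5]. For a tower, the maximum becomes an integral:
$$A(R)\triangleq\int_0^\infty\big(E_0(\rho)-\rho R\big)^+\,\frac{d\rho}{\rho}.$$

**Theorem 2.** *Fix $\ell\ge2$ and $0<R<C$.*

*(a) Let $\epsilon_m\ge0$. There exist an $m_0$ and an $(\ell,m_0)$-tower of rate at least $R$ with $P_m\le2^{-\epsilon_m\ell^m}$ for all $m\ge m_0$ if and only if $\sum_m\epsilon_m<\infty$.*

*(b) If $R\ge R_{\rm cut}$, then*
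$$\lim_{m_0\to\infty}\ \sup\ \sum_{m\ge m_0}e_m=\frac{\ell}{\ell-1}\,A(R),$$
*where the supremum is over all $(\ell,m_0)$-towers of rate at least $R$.*

Thus the scales share a fixed budget of reliability. We derive Theorem 2 from two stronger statements, which allow arbitrary lengths. Let $w_j\triangleq1-L_j/L_{j+1}$, with $w_j\triangleq1$ at the last level of a finite tower.

**Theorem 3.** *For $0<R<C$ there is a constant $c$, depending only on $W$ and $R$, such that every tower with rate at least $R$ and $L_1\ge4/R$ satisfies*
$$\sum_jw_je_j\le A(R)+c\sqrt{\frac{\log L_1}{L_1}}.$$

Define $A_1(R)$ like $A(R)$, but with the integral restricted to $\rho\le1$. It is positive for $R<C$, and equals $A(R)$ for $R\ge R_{\rm cut}$. The next theorem says that this much can be divided among the scales almost at will, provided that each share is small.

**Theorem 4.** *For every $\delta>0$ there are $\eta>0$ and $L^*$ with the following property. Let $0<R<C$, let tower lengths with $L_1\ge L^*$ be given, and let $0\le\epsilon_j\le\eta$ be such that $\epsilon_jL_j$ is nondecreasing. If*
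$$\sum_jw_j\epsilon_j\le A_1(R)-\delta,$$
*then some tower of linear codes with these lengths has rate at least $R$ and $e_j\ge\epsilon_j$ for all $j$.*

There is a simple picture behind these bounds. The function $E_0$ is analytic and concave, with $E_0(0)=0$ and $E_0'(0)=C$ [6, Sec. 5.6]. By the inequality of arithmetic and geometric means it is bounded by $-\log Z(W)$, where $Z(W)>0$ is the Bhattacharyya parameter of $W$. Hence it is strictly concave, and $E_0(\rho)/\rho$ decreases strictly from $C$ to $0$.

Let $\rho^*(r)$ be the inverse function, with $\rho^*(r)\triangleq0$ for $r\ge C$. Exchanging the axes gives
$$A(R)=\int_R^1\rho^*(r)\,dr,\qquad A_1(R)=\int_R^1\min\{\rho^*(r),1\}\,dr. \tag{2}$$
For $0<a\le b\le1$, the largest rectangle under the graph of $\rho^*$ with base in $[a,b]$ has area
$$\Box(a,b)\triangleq\max_{a\le r\le b}\rho^*(r)\,(r-a).$$
So $E_{\rm sp}(R)=\Box(R,1)$ is the largest rectangle under the graph, while $A(R)$ is the whole area. When the lengths are far apart, each level gets a rectangle of its own.

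**Theorem 5.** *Fix $k\ge1$, $R_{\rm cut}\le R<C$ and $\epsilon_1,\dots,\epsilon_k\ge0$. Fix a sequence of $k$-tuples of tower lengths along which $L_1,\ell_2,\dots,\ell_k$ all tend to infinity. There are towers with these lengths satisfying $\liminf R_k\ge R$ and $\liminf e_j\ge\epsilon_j$ for all $j$ if and only if there are numbers $1=r_0\ge r_1\ge\dots\ge r_k=R$ with*
$$\epsilon_j\le\Box(r_j,r_{j-1}),\qquad 1\le j\le k.$$

Below the cutoff rate our bounds $A_1(R)$ and $A(R)$ do not meet, and we leave the exact budget there open. We also have no efficient decoder for the codes of Theorems 4 and 5. However, efficient towers can beat the decay $2^{-\ell^{\beta m}}$ for every $\beta<1$.

**Theorem 6.** *Fix $\ell\ge2$, $0<R<C$ and $a>1$. For some $m_0$ there is an $(\ell,m_0)$-tower of linear codes of rate at least $R$ whose level $m$ can be constructed, encoded and decoded in time polynomial in $\ell^m$, with error probability at most $2^{-\ell^m/m^a}$.*

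By Theorem 2(a), the value $a=1$ is impossible at any complexity.

Towers themselves are not new. Elias's iterated codes [7] are an early example. Two-level designs appear in [8], [9], and many-level nesting is used for local correction in [10]. The closest earlier results are the Singleton-type bound for hierarchical locality of Sasidharan, Agarwal and Kumar [11, Theorem 3.1], and the rate–immediacy trade-off of Cohen, Schulman and Srivastava [12]. Both show that protection against worst-case errors costs rate at each scale, so they anticipate the necessity of summability in Theorem 2(a). Our contribution is the exact cost over a noisy channel. The exponents of concatenated codes [13], [14] and the refinements of fast polarization in [15], [16] concern the overall code only.

The function $\rho^*$ is the Pareto exponent of sequential decoding. Its role as the price of a noise burst comes from Jacobs and Berlekamp [17] and Viterbi [18]. We also use Haroutunian's change of channel [19] and Gallager's bounding method [6].

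Sections II and III prove Theorems 3 and 4, and Section IV deduces Theorem 2. The last two sections prove Theorems 5 and 6.

## II. Proof of Theorem 3

We will make a decoder fail by degrading the channel in a suitably chosen set of positions, and then bound how unlikely this degradation is.

For $0<r\le1$ and $\rho=\rho^*(r)$, define
$$V_r(y|x)\triangleq2^{E_0(\rho)}\,W(y|x)^{1/(1+\rho)}\,\alpha_\rho(y)^\rho.$$
By the symmetry of $W$, this is a symmetric channel. Under uniform input its output distribution is $2^{E_0(\rho)}\alpha_\rho^{1+\rho}$. Its capacity is therefore
$$I_r\triangleq\sum_yV_r(y|0)\log\frac{W(y|0)^{1/(1+\rho)}}{\alpha_\rho(y)},$$
which is continuous in $r$. For either input $x$, substitution gives
$$D_r\triangleq D\big(V_r(\cdot|x)\,\|\,W(\cdot|x)\big)=E_0(\rho)-\rho I_r=\rho^*(r)\,(r-I_r). \tag{3}$$
Note that $I_r\le r$. For $r<C$ this follows from $D_r\ge0$, and for $r\ge C$ we have $V_r=W$.

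Fix a tower as in the theorem. Add a level $\mathcal C_0=\{0,1\}$, with $L_0=R_0=1$ and $\ell_1=L_1$. Define
$$S_j\triangleq\sum_{i=1}^jL_i\,\Box(R_i,R_{i-1}),\qquad S_0\triangleq0.$$
A *pattern* assigns to each position a channel $V_s$ with $R/2\le s\le1$, where $s$ may depend on the position. Its *cost* is the sum of the corresponding $D_s$. We write $\tilde Y$ for the output when $X$ is sent through these channels independently.

**Lemma 7.** *Let $j\ge1$, $R/2\le r\le R_{j-1}$ and $I_r\le u\le r$. There is a pattern of length $L_j$ and cost at most*
$$L_j\,\rho^*(r)(r-u)+L_j\,\Box(r,R_{j-1})+S_{j-1} \tag{4}$$
*such that $I(X;\tilde Y)\le L_ju$ for every random vector $X$ with values in $\mathcal C_{j-1}^{\ell_j}$.*

*Proof.* We use induction on $j$. Write $\bar r\triangleq R_{j-1}$. For $s\in[r,\bar r]$,
$$\rho^*(s)(s-u)=\rho^*(s)(r-u)+\rho^*(s)(s-r)\le\rho^*(r)(r-u)+\Box(r,\bar r).$$
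So it suffices to meet the information constraint at cost at most
$$L_j\,\rho^*(s)(s-u)+S_{j-1}\quad\text{for some }s\in[r,\bar r]. \tag{5}$$
Since the channels act independently, $I(X;\tilde Y)$ is at most the sum of the mutual informations over the parts of any partition of the positions.

Suppose first that $u\le I_{\bar r}$. By continuity, $I_s=u$ for some $s\in[r,\bar r]$. Use $V_s$ in every position. The information is at most $L_ju$, and (3) gives (5).

Suppose next that $u>I_{\bar r}$. If $j=1$, then $I_{\bar r}=C$, and we use $W$ everywhere at cost zero. So let $j\ge2$. Since $I_{\bar r}<u\le\bar r$, we can write
$$\ell_ju=qI_{\bar r}+u'+(\ell_j-q-1)\,\bar r \tag{6}$$
with an integer $0\le q<\ell_j$ and $u'\in[I_{\bar r},\bar r]$. Split the positions into the $\ell_j$ blocks of length $L_{j-1}$, and treat them as follows.

- On $q$ blocks use $V_{\bar r}$. Each conveys at most $L_{j-1}I_{\bar r}$ bits.
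- On one block use the pattern supplied by induction for $(j-1,\bar r,u')$. It conveys at most $L_{j-1}u'$ bits, and costs at most $L_{j-1}\rho^*(\bar r)(\bar r-u')+S_{j-1}$.
- On the other blocks use $W$. Each conveys at most $L_{j-1}\bar r$ bits, because its input lies in $\mathcal C_{j-1}$.

By (6), the total information is at most $L_ju$. By (3) and (6), the total cost is at most
$$L_{j-1}\rho^*(\bar r)\big[q(\bar r-I_{\bar r})+\bar r-u'\big]+S_{j-1}=L_j\,\rho^*(\bar r)(\bar r-u)+S_{j-1}.$$
This is (5) with $s=\bar r$. ∎

The third item is where a tower differs from a single code. An undisturbed block cannot convey more than its own rate, so its spare capacity is of no help to its neighbours.

We now turn Lemma 7 into a bound on $P_j$. Take $r=u=R_j-2/L_j$, which is at least $R/2$. Directly from the definition of $\Box$,
$$\Box(r,R_{j-1})\le\Box(R_j,R_{j-1})+\frac2{L_j}\,\rho^*(R/2).$$
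Thus the pattern costs at most $S_j+2\rho^*(R/2)$.

Let $X$ be uniform on $\mathcal C_j$. Then $H(X|\tilde Y)\ge L_jR_j-L_ju=2$. By Fano's inequality, any decoder applied to $\tilde Y$ errs with probability at least $1/L_j$. This includes the maximum-likelihood decoder designed for $W$.

Let $\Lambda$ be the logarithm of the ratio between the probability of $\tilde Y$ given $X$ under the pattern and under $W$. Given $X$, it is a sum of $L_j$ independent terms, and its mean is the cost of the pattern. The terms lie in an interval $[-\kappa,\kappa]$ depending only on $W$ and $R$. Indeed, $V_s$ has the same finite support as $W$ and is continuous in $s\in[R/2,1]$. By Hoeffding's inequality, $\Lambda$ exceeds
$$\lambda\triangleq S_j+2\rho^*(R/2)+\kappa\sqrt{2L_j\ln(2L_j)}$$
with probability at most $1/(2L_j)$.

Under the pattern, the event that the decoder errs and $\Lambda\le\lambda$ thus has probability at least $1/(2L_j)$. Under $W$ it has probability at least $2^{-\lambda}/(2L_j)$. Hence, for a constant $c'=c'(W,R)$,
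$$L_je_j\le\sum_{i=1}^jL_i\,\Box(R_i,R_{i-1})+c'\sqrt{L_j\log L_j}. \tag{7}$$

It remains to add up. Multiply (7) by $w_j/L_j$ and sum over $j$. Since $\sum_{j\ge i}w_j/L_j=1/L_i$,
$$\sum_jw_je_j\le\sum_i\Box(R_i,R_{i-1})+c'\sum_j\sqrt{\frac{\log L_j}{L_j}}.$$
As $\rho^*$ is nonincreasing, $\Box(R_i,R_{i-1})\le\int_{R_i}^{R_{i-1}}\rho^*(r)\,dr$. So the first sum is at most $A(R)$, by (2). Since $L_j\ge2^{j-1}L_1$ and $L_1>4$, the second sum is at most $\sqrt{(\log L_1)/L_1}\,\sum_{j\ge1}\sqrt{j\,2^{1-j}}$. This proves the theorem. ∎

## III. Proof of Theorem 4

We build each level by adding parity checks to a power of the previous one. Different levels will be analysed with different values of $\rho$, so we keep track of a grid of values together. Let $M$ be a positive integer, to be chosen at the end, and let $\Gamma\triangleq\{1/M,2/M,\dots,1\}$.

Given tower lengths and real numbers $1\ge r_0\ge r_1\ge\cdots$, define for $\rho\in\Gamma$
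$$
\begin{aligned}
t_1(\rho)&\triangleq L_1\big(E_0(\rho)-\rho r_1\big),\\
t_j(\rho)&\triangleq\min\{t_{j-1}(\rho),\,\ell_jt_{j-1}(\rho)\}+\rho L_j(r_{j-1}-r_j),\qquad j\ge2.
\end{aligned}\tag{8}
$$

**Lemma 8.** *There is a tower of linear codes with these lengths such that $R_j\ge r_j-4M^2/L_1$ and $P_j\le2^{-t_j(\rho)}$, for all $j$ and all $\rho\in\Gamma$. Moreover,*
$$t_j(\rho)\ge L_j\big(\min\{E_0(\rho),\rho r_{j-1}\}-\rho r_j\big). \tag{9}$$

*Proof.* For a linear code $\mathcal C$, let $Y$ be the output when the zero word is sent, and define
$$N(\mathcal C)\triangleq\sum_{x\in\mathcal C\setminus\{0\}}\left(\frac{W(Y|x)}{W(Y|0)}\right)^{1/(1+\rho)},\qquad F_\rho(\mathcal C)\triangleq\mathbb E\big[N(\mathcal C)^\rho\big].$$
An error or a tie forces $N(\mathcal C)\ge1$. By linearity and symmetry, $F_\rho(\mathcal C)$ therefore bounds the error probability of every codeword. We need three properties of $F_\rho$.

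First, for the whole space, adding the zero word to the sum makes it factor over the positions. This gives
$$F_\rho(\{0,1\}^L)\le\Big(\sum_yW(y|0)^{1/(1+\rho)}\big(2\alpha_\rho(y)\big)^\rho\Big)^L=2^{L(\rho-E_0(\rho))}. \tag{10}$$

Second, $N(\mathcal C^n)=\sum_{J}\prod_{i\in J}N_i$. Here $J$ ranges over the nonempty subsets of $\{1,\dots,n\}$, and the $N_i$ are independent copies of $N(\mathcal C)$. Since $z\mapsto z^\rho$ is subadditive,
$$F_\rho(\mathcal C^n)\le\sum_JF_\rho(\mathcal C)^{|J|}\le2^n\max\{F_\rho(\mathcal C),F_\rho(\mathcal C)^n\}. \tag{11}$$

Third, for every integer $s\ge0$ there is a subcode $\mathcal C'\subseteq\mathcal C$ of codimension at most $s$ with
$$F_\rho(\mathcal C')\le M2^{-\rho s}F_\rho(\mathcal C)\quad\text{for all }\rho\in\Gamma. \tag{12}$$
To see this, assume $\mathcal C\ne\{0\}$ and impose $s$ independent uniformly random parity checks. Each nonzero word survives with probability $2^{-s}$. By Jensen's inequality, the ratio $F_\rho(\mathcal C')/(2^{-\rho s}F_\rho(\mathcal C))$ has mean at most 1. So for some choice of checks, the sum of these $M$ ratios is at most $M$.

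Now apply (12) to obtain $\mathcal C_1$ from $\{0,1\}^{L_1}$, and $\mathcal C_j$ from $\mathcal C_{j-1}^{\ell_j}$, using
$$s_1=\big\lceil L_1(1-r_1)+M\log M\big\rceil,\qquad s_j=\big\lceil L_j(r_{j-1}-r_j)+M(\ell_j+\log M)\big\rceil$$
checks. Since $\rho M\ge1$, the surplus checks cancel the factors $M$ and $2^{\ell_j}$. This parallels the way a multiplicative constant is absorbed in [5]. By (10)–(12) and induction, $F_\rho(\mathcal C_j)\le2^{-t_j(\rho)}$. Since $\sum_{i\ge1}1/L_i\le2/L_1$ and $1+\log M\le M$,
$$R_j\ge1-\sum_{i=1}^j\frac{s_i}{L_i}\ge r_j-\frac{2(1+M\log M+M)}{L_1}\ge r_j-\frac{4M^2}{L_1}.$$

Finally, (9) is clear for $j=1$. If it holds at level $j-1$, then $t_{j-1}(\rho)\ge L_{j-1}\mu$, where $\mu\triangleq\min\{E_0(\rho)-\rho r_{j-1},0\}$. As $\mu\le0$, the minimum in (8) is at least $L_j\mu$. This gives (9) at level $j$. ∎

We must now choose the $r_j$. For real $r$, let $\gamma(r)$ be the largest $\rho\in\Gamma\cup\{0\}$ with $E_0(\rho)\ge\rho r$. This function is nonincreasing. For $r>0$ it is $\min\{\rho^*(r),1\}$ rounded down to a multiple of $1/M$. Let $r_0\triangleq ME_0(1/M)$, so that $\gamma(r)>0$ exactly when $r\le r_0$.

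Write $T_j\triangleq\epsilon_jL_j$ and $T_0\triangleq0$. Given $r_{j-1}$, put $\rho_j\triangleq\gamma(r_{j-1})$. Call level $j$ *fresh* if $j=1$ or $\rho_j\ne\rho_{j-1}$. Define $r_j\le r_{j-1}$ by
$$\rho_jL_j(r_{j-1}-r_j)=\begin{cases}T_j&\text{if $j$ is fresh,}\\ T_j-T_{j-1}&\text{otherwise.}\end{cases} \tag{13}$$
That is, a level pays only for its increase in reliability, unless the value of $\rho$ has just changed.

We claim that $t_j(\rho_j)\ge T_j$. At a fresh level this follows from (9), because $E_0(\rho_j)\ge\rho_jr_{j-1}$. At any other level, induction gives $t_{j-1}(\rho_j)\ge T_{j-1}\ge0$, and the claim follows from (8). Hence the tower of Lemma 8 has $e_j\ge\epsilon_j$ for all $j$.

We are left with checking its rate. The $\rho_j$ are nondecreasing and lie in $\Gamma$, so at most $M$ levels are fresh. By (13),
$$\sum_j\rho_j(r_{j-1}-r_j)\le\sum_j\frac{T_j-T_{j-1}}{L_j}+M\eta=\sum_jw_j\epsilon_j+M\eta.$$
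Also by (13), each step $r_{j-1}-r_j$ is at most $M\eta$. The differences $\gamma(r_j)-\gamma(r_{j-1})$ sum to at most 1. Therefore, at every level $n$,
$$\int_{r_n}^\infty\gamma(r)\,dr\le\sum_{j\le n}\gamma(r_j)(r_{j-1}-r_j)\le A_1(R)-\delta+2M\eta. \tag{14}$$
On the other hand, with $R'\triangleq R+4M^2/L_1$, equation (2) gives
$$\int_{R'}^\infty\gamma(r)\,dr\ge A_1(R)-\frac1M-\frac{4M^2}{L_1}. \tag{15}$$

Take $M=\lceil4/\delta\rceil$, $\eta=\delta/(8M)$ and $L^*=16M^2/\delta$. The right side of (14) is then $A_1(R)-3\delta/4$, while that of (15) is at least $A_1(R)-\delta/2$. So $r_n>R'$, and Lemma 8 gives $R_n\ge R$ for every $n$. ∎

## IV. Proof of Theorem 2

In an $(\ell,m_0)$-tower, every weight equals $1-1/\ell$.

We start with (a). Given such a tower, discard the levels shorter than $4/R$. Theorem 3 shows that the remaining $e_m$ have a finite sum. Hence so do the $\epsilon_m$.

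Conversely, suppose that $\sum_m\epsilon_m<\infty$. Let $\tau\triangleq\sum_{i\ge m_0}\epsilon_i$, and for $m\ge m_0$ define
$$\epsilon'_m\triangleq\sum_{i=m_0}^m\epsilon_i\,\ell^{\,i-m}.$$
Then $\epsilon_m\le\epsilon'_m\le\tau$, the sequence $\epsilon'_m\ell^m$ is nondecreasing, and $(1-1/\ell)\sum_m\epsilon'_m=\tau$. Since $\tau\to0$ as $m_0\to\infty$, Theorem 4 with $\delta=A_1(R)/2$ applies to the $\epsilon'_m$ once $m_0$ is large.

In (b), the upper bound is Theorem 3. For the lower bound, recall that $A_1(R)=A(R)$, and fix $0<\delta<A(R)$. Let
$$\epsilon_m=\frac{\ell}{\ell-1}\big(A(R)-\delta\big)(1-q)\,q^{m-m_0},$$
where $q\in(1/2,1)$ is so close to 1 that $\epsilon_{m_0}\le\eta$. The sequence $\epsilon_m\ell^m$ is increasing, so Theorem 4 applies for all large $m_0$. It yields a tower with $\sum_me_m\ge\frac{\ell}{\ell-1}(A(R)-\delta)$. Now let $\delta\to0$. ∎

## V. Proof of Theorem 5

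Suppose that the towers exist. Pass to a subsequence along which each $R_j$ converges, say to $r_j$. Eventually the rates exceed $R/2$, so (7) holds with a fixed constant. Divide it by $L_j$. The terms with $i<j$ vanish in the limit, because $L_i/L_j\to0$. As $\Box$ is continuous, we get $\epsilon_j\le\Box(r_j,r_{j-1})$, with $r_0=1$. Finally $r_k\ge R$, and lowering $r_k$ to $R$ cannot decrease $\Box(r_k,r_{k-1})$.

Conversely, given the $r_j$, apply Lemma 8 with $M=\lfloor L_1^{1/3}\rfloor$. The rate is at least $R-o(1)$. Let $r\in[r_j,r_{j-1}]$ attain the maximum in $\Box(r_j,r_{j-1})$. Since $r\ge R_{\rm cut}$, we have $\rho^*(r)\le1$. Thus $\rho=\gamma(r)$ satisfies $\rho\ge\rho^*(r)-1/M$ and $E_0(\rho)\ge\rho r$. By (9), or trivially if $\rho=0$,
$$e_j\ge\rho\,(r-r_j)\ge\Box(r_j,r_{j-1})-\frac1M.$$
Since $M\to\infty$, this proves the theorem. ∎

## VI. Proof of Theorem 6

We iterate a variant of Forney's concatenation [13], in which each level is decoded with the help of a much shorter one.

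Choose an integer $b\ge2$ with $a(1-1/b)>1$. For a large integer $u_0$, let $u_i\triangleq u_0^{\,b^i}$ and $m_0\triangleq u_1$. For $u_{i+1}\le m<u_{i+2}$, let $u=u(m)\triangleq u_i$. Thus
$$u^b\le m<u^{b^2}.$$
We take $u_0$ so large that the following three conditions hold.

1. There is a linear code $\mathcal C_{u_0}$ of length $\ell^{u_0}$ and rate at least $(R+C)/2$, in which every codeword has error probability at most $2^{-\ell^{u_0}/u_0^a}$. This is possible by (10) and (12), with $M$ large and $\rho=1/M$.
2. Every $u\ge u_0$ satisfies $u^{b^2}\log\ell\le\ell^u/(2u^a)$.
3. We have $4\sum_{m\ge m_0}m^{-a(1-1/b)}\le(C-R)/2$.

For $u_0<m<m_0$, put $\mathcal C_m=\mathcal C_{m-1}^\ell$. For $m\ge m_0$, view a word of length $\ell^m$ as $n\triangleq\ell^{m-u}$ symbols of the field with $2^{\ell^u}$ elements. By condition 2,
$$\log n\le\frac{\ell^u}{2u^a}, \tag{16}$$
so the field has at least $n$ elements. Let $t\triangleq\lfloor2n(u/m)^a\rfloor$. Define $\mathcal C_m$ as the intersection of $\mathcal C_{m-1}^\ell$ with a Reed–Solomon code of length $n$ and redundancy $2t$. The rate drops by at most
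$$2t/n\le4(u/m)^a\le4m^{-a(1-1/b)}.$$
By condition 3, we have $2t<n$, and the levels $m\ge m_0$ form a tower of rate at least $R$.

Each of the $n$ symbols of a codeword of $\mathcal C_m$ is a codeword of $\mathcal C_u$, where $u=u_0$ or $m_0\le u<m$. Decode these symbols recursively, and then correct up to $t$ symbol errors with the Reed–Solomon decoder. Given the transmitted codeword, the symbols fail independently. By induction, each fails with probability at most $2^{-\ell^u/u^a}$. By (16), the error probability is at most
$$\big(n\,2^{-\ell^u/u^a}\big)^{t+1}\le2^{-(t+1)\ell^u/(2u^a)}\le2^{-\ell^m/m^a}.$$

The code $\mathcal C_{u_0}$ has constant size. The fields can be constructed in deterministic polynomial time [20], and a generator matrix of $\mathcal C_m$ is found by Gaussian elimination. Decoding has at most $m$ rounds, each consisting of at most $\ell^m$ polynomial-time calls. Thus all three tasks take time polynomial in $\ell^m$. ∎

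## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[2] E. Arıkan and E. Telatar, "On the rate of channel polarization," in *Proc. IEEE ISIT*, 2009.

[3] S. B. Korada, E. Şaşoğlu, and R. Urbanke, "Polar codes: Characterization of exponent, bounds, and constructions," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] E. Şaşoğlu, "Polarization and polar codes," *Found. Trends Commun. Inf. Theory*, vol. 8, 2012.

[5] I. Tal, "A simple proof of fast polarization," arXiv preprint, April 2017.

[6] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[7] P. Elias, "Error-free coding," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, 1954.

[8] E. Ram and Y. Cassuto, "LDPC codes with local and global decoding," arXiv:1801.03951.

[9] Z. Zhu, W. Wu, and P. H. Siegel, "Polar codes with local-global decoding," arXiv:2301.02294.

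[10] V. M. Kumar and G. Mon, "Relaxed local correctability from local testing," in *Proc. ACM STOC*, 2024.

[11] B. Sasidharan, G. K. Agarwal, and P. V. Kumar, "Codes with hierarchical locality," arXiv:1501.06683.

[12] G. Cohen, L. J. Schulman, and P. Srivastava, "The rate-immediacy barrier in explicit tree code constructions," arXiv:2504.09388.

[13] G. D. Forney, Jr., *Concatenated Codes*. MIT Press, 1966.

[14] C. Thommesen, "Error-correcting capabilities of concatenated codes with MDS outer codes on memoryless channels with maximum-likelihood decoding," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[15] S. H. Hassani, R. Mori, T. Tanaka, and R. Urbanke, "Rate-dependent analysis of the asymptotic behavior of channel polarization," arXiv:1110.0194.

[16] H.-P. Wang and I. Duursma, "Polar codes' simplicity, random codes' durability," arXiv:1912.08995.

[17] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

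[18] A. J. Viterbi, "Error bounds for convolutional codes and an asymptotically optimum decoding algorithm," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[19] E. A. Haroutunian, "Bounds for the exponent of the probability of error for a semicontinuous memoryless channel," *Probl. Peredachi Inf.*, vol. 4, no. 4, 1968.

[20] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.
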